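# The Best Output Basis for a Nonlinear SVD: Sharp-Order Aggregation Bounds and Consequences for Gramians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized singular value decomposition (GSVD) of Brown and King writes a finite-gain map into $\mathbb R^m$ as $U\Sigma v$, with $U$ orthogonal and $v$ norm-preserving. Its singular values exceed the true directional gains by an *aggregation constant* $\kappa(U)\le\sqrt m$. We ask how much of this loss survives the best choice of $U$. The worst case lies between $\sqrt{\ln m}$ and $2\sqrt{\log_2(m+1)}$, whereas the previously proposed extremal-direction basis can approach $\sqrt m$. More precisely, among maps with prescribed Kolmogorov widths, the worst case equals the square root of an explicit scale count, up to absolute constants. We also determine, up to absolute constants, the worst-case cost of requiring the directional gains to follow the widths. For systems with a stable, exact Koopman closure of dimension $q$, under observability and spanning assumptions, we obtain balanced coordinates in which true inputs attain every modal gain bound within a factor $O(\sqrt{\log q})$. This order cannot be improved.

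## I. Introduction

### A. Linear Tightness via the SVD

The singular values of a matrix serve two purposes. Together they describe an ellipsoid containing the image of the unit ball. Individually, each is a gain that some input achieves along the corresponding axis. The first property supports certification, and the second justifies calling a mode important when its singular value is large.

For nonlinear maps these purposes conflict, because one input may drive many output coordinates to their maxima at once. Brown and King [1], extending [2], measure the conflict by the aggregation constant $\kappa(U)$ of an output basis $U$. They prove that $1\le\kappa(U)\le\sqrt m$, show that an orthogonal energy partition gives the value $1$, and propose a basis of successively extremal directions. The factor $\sqrt m$ is also recorded as a limitation in the later application to neural networks [3].

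These results leave open whether the loss belongs to the map or to the basis. We therefore study $\kappa_*(f)\triangleq\inf_U\kappa(U)$.

### B. The Geometric and Greedy Alternatives

The gains of a map form a symmetric convex body. If its minimum-volume enclosing ellipsoid is a Euclidean ball, the Dvoretzky–Rogers lemma [4] and a standard pairing argument give $\kappa_*\le4$; see [5, Sec. 4]. Bringing a general body into this position takes a non-orthogonal transformation, which changes the output energy.

Nikolov, Talwar and Zhang [6] handle general position by recursively halving the dimension along an enclosing ellipsoid. We borrow this recursion. Nikolov and Talwar [7] bound the sum of the squared semi-axes of an enclosing ellipsoid in terms of Kolmogorov widths. Those results control the overall size of an ellipsoid. Our question requires the body to nearly reach the ellipsoid's extent along every principal axis.

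The extremal-direction basis of [1] is the greedy algorithm of reduced-basis theory. Its gains are compared with Kolmogorov widths in [8], but that comparison does not address simultaneous excitation.

### C. The Contribution: A Logarithmic Law for Aggregation

Table I summarizes the comparison. We prove four results.

1. **Dimension:** The worst case of $\kappa_*$ has order $\sqrt{\log m}$ (Theorem 1).
2. **Scales:** For prescribed widths it has order $\sqrt\Lambda$, where $\Lambda$ counts how often one can both double the index and halve the width (Theorem 2).
3. **Ordering:** Requiring the $k$-th gain to be at most the $k$-th width can force $\kappa\ge\sqrt{m/8}$. A fixed proportional lag in the index restores the logarithm (Theorem 3).
4. **Balancing:** The logarithmic law extends to nonlinear Hankel maps under exact Koopman closure (Theorem 4). The resulting balanced values are constants, unlike the singular value functions of [9].

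**Table I. Worst-case aggregation constants**

| Maps | Basis | Aggregation |
|---|---|---|
| Finite gain [1] | Any | $\le\sqrt m$ |
| Orthogonal energy partition [1] | Adapted | $1$ |
| Enclosing ellipsoid is a ball [4], [5] | Dvoretzky–Rogers | $\le4$ |
| Finite gain (this work) | Extremal-direction | Supremum $\sqrt m$ |
| Finite gain (this work) | Best | $\Theta(\sqrt{\log m})$ |
| Prescribed widths (this work) | Best | $\Theta(\sqrt\Lambda)$ |

## II. Background and Notation

Norms on $\mathbb R^m$ are Euclidean, and $H_m=\sum_{k=1}^m1/k$. A *finite-gain map* is a nonzero map $f$ from a subset of a normed space to $\mathbb R^m$ with $\|f(x)\|\le \mathrm{const}\cdot\|x\|$. Its *gain body* and support function are
$$
K=\overline{\operatorname{conv}}\{\pm f(x)/\|x\|:x\ne0\},\qquad h(a)=\max_{y\in K}a^\top y .
$$
For an orthogonal matrix $U=[u_1,\dots,u_m]$, the directional gains and aggregation constant of [1] are
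$$
c_k=h(u_k),\qquad \kappa(U)^2=\max_{y\in K}\sum_{k:\,c_k>0}\frac{(u_k^\top y)^2}{c_k^2}. \tag{1}
$$
Passing to the closed symmetric convex hull changes neither quantity, since the suprema in [1] are of continuous, even, convex functions. For a control term $g(x,u)$, one uses the points $\pm g(x,u)/\|u\|$ in the same way.

For $f:\mathbb R^n\to\mathbb R^m$ and $\gamma>\kappa(U)$, Lemma 1 of [1] gives $f=U\Sigma v$ with $\|v(x)\|=\|x\|$ and $\sigma_k=\gamma c_k$ whenever $c_k>0$. Conversely, by (1), any norm-preserving factorization with $\sigma_k\le\gamma c_k$ on these channels has $\kappa(U)\le\gamma$. Thus $\kappa_*(f)$ is the infimum, over all GSVDs, of the largest ratio $\sigma_k/c_k$ on a nonzero channel.

The *load* of a finite orthogonal family $\mathcal F$ is
$$
\max_{y\in K}\sum_{a\in\mathcal F,\ h(a)>0}\frac{(a^\top y)^2}{h(a)^2}.
$$
Load is subadditive under unions and unchanged by rescaling vectors. The load of a basis $U$ is $\kappa(U)^2$.

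The *Kolmogorov widths* of $f$ are
$$
s_k=\min_{\dim V<k}\ \max_{y\in K}\operatorname{dist}(y,V)=\min_{\dim V<k}\ \max_{a\perp V,\ \|a\|\le1}h(a), \tag{2}
$$
and $V_k$ denotes a minimizing subspace. For a linear map the widths are the singular values. Note that $s_k=0$ for $k>m$.

In proving upper bounds we may assume that $K$ spans $\mathbb R^m$. Otherwise we work in its span, which preserves the widths, and append a basis of the orthogonal complement, whose gains are zero.

In proving lower bounds we may prescribe any symmetric compact convex set $K\ne\{0\}$. Let $\Pi_K$ be the nearest-point projection onto $K$, let $\rho=\max_{y\in K}\|y\|$, and put
$$
f(x)=\|x\|\,\Pi_K(\rho x'/\|x\|),\qquad x=(x',x_{m+1})\in\mathbb R^{m+1},\quad f(0)=0. \tag{3}
$$
This map is Lipschitz and positively homogeneous. It sends the unit sphere onto $K$, so its gain body is $K$.

We use two classical facts.

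- **John [10].** If $K\subset\mathbb R^n$ is a symmetric convex body, there are a matrix $J\succ0$ and a probability measure $\mu$ on $K$ such that $y^\top Jy\le1$ on $K$ and $\int yy^\top d\mu=J^{-1}/n$.
- **Ky Fan [11].** If $D=\operatorname{diag}(d_j)$ with $d_1\ge\dots\ge d_m\ge0$, and $u_k,\dots,u_m$ are orthonormal, then $\sum_{j\ge k}\|Du_j\|^2\ge\sum_{j\ge k}d_j^2$.

## III. Results

### A. Preliminary Results: Halving and Boxes

The first lemma selects more than half of a basis at constant load. Its proof measures progress in John's metric while enforcing orthogonality in the physical one.

**Lemma 1 (Halving at constant load).** *Suppose $K$ spans $\mathbb R^m$. Every subspace $R$ of dimension $n\ge1$ contains $\lfloor n/2\rfloor+1$ nonzero orthogonal vectors with load at most $4$.*

*Proof.* *Setup.* Replace $K$ by its orthogonal projection onto $R\cong\mathbb R^n$. This leaves $a^\top y$ unchanged for $a\in R$. Take $J$ and $\mu$ from John's theorem and set
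$$
z(S)=\tfrac1n\operatorname{tr}(SJ^{-1})=\int y^\top Sy\,d\mu .
$$
We use the fact that $0\preceq S\preceq4J$ implies $SJ^{-1}S\preceq4S$.

*One step.* Let $0\preceq S\preceq4J$ with $z=z(S)\ge1$. Choose $y_0\in K$ maximizing $y^\top Sy$, with maximum $M\ge z$, and put $a=Sy_0/M$. Cauchy–Schwarz gives
$$
(a^\top y)^2\le y^\top Sy/M\qquad\text{for all }y\in\mathbb R^n .
$$
Since $a^\top y_0=1$, we have $h(a)=1$. Since $M\ge1$, we have $S'\triangleq S-aa^\top\succeq0$. Define
$$
S^+=S'-\frac{S'aa^\top S'}{a^\top S'a},
$$
omitting the fraction if $S'a=0$. Then $0\preceq S^+\preceq S-aa^\top$ and $S^+a=0$.

*Progress.* The two subtractions decrease $z$ by
$$
\frac{y_0^\top SJ^{-1}Sy_0}{nM^2}\le\frac4{nz}
\qquad\text{and}\qquad
\frac{a^\top S'J^{-1}S'a}{n\,a^\top S'a}\le\frac4n .
$$
The function $\psi(z)=z-\ln(1+z)$ is increasing and convex on $[0,\infty)$, with $\psi'(z)=z/(1+z)$. Hence
$$
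\psi(z(S^+))\ge\psi(z)-\frac z{1+z}\cdot\frac4n\Big(1+\frac1z\Big)=\psi(z)-\frac4n .
$$

*Iteration.* Start from $S_0=4J$, so that $z(S_0)=4$. Let step $i$ produce $a_i$ and $S_i$. Because $\psi(4)-\psi(1)=3-\ln(5/2)>2$, induction gives $z(S_i)>1$ for all $i\le n/2$. We can therefore take $\lfloor n/2\rfloor+1$ steps.

For $j\ge i$, the relations $0\preceq S_j\preceq S_i$ and $S_ia_i=0$ give $S_ja_i=0$. As $a_{j+1}$ lies in the range of $S_j$, the vectors are orthogonal. Finally, $\sum_ia_ia_i^\top\preceq4J$ and $h(a_i)=1$, so the load is at most $4$. ∎

The lower bounds come from boxes. For $d\ne0$ with $d_j\ge0$, write
$$
\mathcal B_d=\prod_{j=1}^m[-d_j,d_j],\qquad D=\operatorname{diag}(d_j),\qquad N(t)=\sum_j\frac{d_j^2}{d_j^2+t}\quad(t>0).
$$
A uniformly random vertex of $\mathcal B_d$ has second-moment matrix $D^2$. Averaging in (1) shows that, whenever $K\supseteq\mathcal B_d$,
$$
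\kappa(U)^2\ge\sum_{k:\,Du_k\ne0}\frac{\|Du_k\|^2}{h(u_k)^2}. \tag{4}
$$
If $K=\mathcal B_d$ and $d$ is nonincreasing, then
$$
s_k^2=\sum_{j\ge k}d_j^2. \tag{5}
$$
Coordinate subspaces give the upper bound in (5). Averaging over vertices and applying Ky Fan's inequality gives the lower bound.

**Lemma 2 (A basis-independent lower bound).** *Suppose $K\supseteq\mathcal B_d$ and, for some $b>0$,*
$$
h(u)^2\le b\,N(t)\,(\|Du\|^2+t)\qquad\text{for all unit }u\text{ and all }t>0. \tag{6}
$$
*Then for every $\theta>0$,*
$$
\kappa_*^2\ge\frac1{b(1+\theta)}\sum_{j:\,d_j>0}\frac1{N(\theta d_j^2)} .
$$
*The box $K=\mathcal B_d$ satisfies (6) with $b=1$.*

*Proof.* *The box.* Here $h(u)=\sum_jd_j|e_j^\top u|$, and (6) is Cauchy–Schwarz with weights $d_j^2+t$. This is the device in Hardy's proof of Carlson's inequality [12].

*Concavity.* Put $\phi(t)=1/N(t)$ for $t>0$ and $\phi(0)=0$. For $t>0$, with sums over $d_j>0$,
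$$
\phi(t)=\min\Big\{\sum_jp_j^2(1+t/d_j^2):\ \sum_jp_j=1\Big\}.
$$
This is a positive minimum of affine functions of $t$, so $\phi$ is concave on $[0,\infty)$.

*Summation.* If $Du_k\ne0$, take $t=\theta\|Du_k\|^2$ in (6). Together with (4) and Jensen's inequality, this gives
$$
b(1+\theta)\kappa(U)^2\ge\sum_k\phi(\theta\|Du_k\|^2)\ge\sum_k\sum_jU_{jk}^2\,\phi(\theta d_j^2)=\sum_j\phi(\theta d_j^2).\qquad∎
$$

### B. Main Results Part 1: Optimal Aggregation for Static Maps

**Theorem 1 (Logarithmic law).** *Over all finite-gain maps into $\mathbb R^m$,*
$$
H_m\le\sup_f\kappa_*(f)^2\le4\lfloor\log_2(m+1)\rfloor .
$$
*Moreover, the box with $d_j=1/j$ has $\kappa_*^2\ge H_m/\pi$.*

*Proof.* *Upper bound.* Apply Lemma 1 repeatedly to the orthogonal complement of the vectors already chosen. One round replaces the remaining dimension $n$ by $n'$, where $n'+1=\lceil n/2\rceil\le(n+1)/2$. There are thus at most $\lfloor\log_2(m+1)\rfloor$ rounds, each of load at most $4$.

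*Lower bound.* Apply Lemma 2 to the box with $d_j=\varepsilon^j$, taking $\theta=\varepsilon$. As $\varepsilon\downarrow0$,
$$
N(\theta d_k^2)=\sum_j\frac1{1+\varepsilon^{2(k-j)+1}}\longrightarrow k,
$$
so the lower bound tends to $H_m$.

For $d_j=1/j$, take $\theta=1$ and use $N(t)\le\int_0^\infty(1+tx^2)^{-1}dx=\pi/(2\sqrt t)$. ∎

Choosing the most amplified direction at each stage can forfeit this entire improvement.

**Proposition 1 (Exact worst case of extremal directions).** *Let each $u_k$ maximize $h$ among unit vectors orthogonal to $u_1,\dots,u_{k-1}$. Among maps for which the resulting gains are prescribed numbers $c_1>\dots>c_m>c_{m+1}=0$,*
$$
\sup\kappa(U)^2=\sum_{k=1}^m\Big(1-\frac{c_{k+1}^2}{c_k^2}\Big).
$$
*For $c_k=\varepsilon^k$, this tends to $m$ as $\varepsilon\downarrow0$.*

*Proof.* *Upper bound.* For $y\in K$, extremality gives $t_k\triangleq\sum_{j\ge k}(u_j^\top y)^2\le c_k^2$. Hence
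$$
\sum_k\frac{(u_k^\top y)^2}{c_k^2}=\frac{t_1}{c_1^2}+\sum_{k=2}^mt_k\Big(\frac1{c_k^2}-\frac1{c_{k-1}^2}\Big)\le1+\sum_{k=2}^m\Big(1-\frac{c_k^2}{c_{k-1}^2}\Big).
$$

*Sharpness.* Put $y_k^*=(c_k^2-c_{k+1}^2)^{1/2}$ and $K=\operatorname{conv}\{\pm c_1e_1,\dots,\pm c_me_m,\pm\eta y^*\}$ with $0<\eta<1$. The only longest points in the projection of $K$ onto $\operatorname{span}(e_k,\dots,e_m)$ are $\pm c_ke_k$. By induction, $u_k=\pm e_k$. Evaluate (1) at $\eta y^*$ and let $\eta\uparrow1$. ∎

The dimension enters Theorem 1 only as a bound on the following quantity.

**Definition 1 (Scale count).** Given widths $(s_k)$, set
$$
k_1=1,\qquad k_{l+1}=\min\{k\ge2k_l:\ s_k\le s_{k_l}/2\}.
$$
The *scale count* $\Lambda$ is the number of indices $l$ with $s_{k_l}>0$.

In particular, $\Lambda\le1+\log_2\min(m,s_1/s_m)$, where the ratio is read as $\infty$ if $s_m=0$.

**Theorem 2 (Aggregation for prescribed widths).**

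*(i) Every finite-gain map satisfies $\kappa_*\le4\sqrt\Lambda$.*

*(ii) For every sequence $s_1\ge\dots\ge s_m\ge0$ with $s_1>0$, some Lipschitz map has exactly these widths and satisfies $\kappa_*\ge\sqrt\Lambda/8$.*

*(iii) Every map whose gain body is a box satisfies $\kappa_*\ge\sqrt{\Lambda/8}$.*

The proof is in the Appendix. The additional idea is that a long range of comparable widths can be handled at constant load, regardless of how many dimensions it occupies.

**Remark 1.** The widths alone do not determine $\kappa_*$, since linear maps have $\kappa_*=1$ for every width sequence. Theorem 2 determines the worst case for each sequence, and the order of $\kappa_*$ for each individual box.

For model reduction, the later gains should also be small. Fix $0<\delta\le1/2$ and put
$$
w_k=\lceil\delta k\rceil,\qquad j_k=k-w_k+1=\lfloor(1-\delta)k\rfloor+1,\qquad H_m(\delta)=\sum_{k=1}^m\frac1{w_k}.
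$$
Both $w_k$ and $j_k$ are nondecreasing. Call $U$ *$\delta$-ordered* if $c_k\le s_{j_k}$ for every $k$. Sorting the gains into decreasing order preserves this property, because at most $k-1$ of them exceed $s_{j_k}$.

**Theorem 3 (The cost of ordering).** *Every finite-gain map into $\mathbb R^m$ has a $\delta$-ordered basis with $\kappa(U)^2\le8H_m(\delta)$. For each $m$ and $\delta$, there is a Lipschitz map for which every $\delta$-ordered basis has $\kappa(U)^2\ge H_m(\delta)/8$.*

*Proof.* *Step 1: Build the basis from the last index.* Suppose $u_{n+1},\dots,u_m$ have been chosen, and let $R$ be their orthogonal complement. Since $\dim V_{j_n}\le n-w_n$, the space $R\cap V_{j_n}^\perp$ contains a subspace of dimension $w_n$.

Lemma 1 gives $t=\lfloor w_n/2\rfloor+1$ orthogonal vectors in that subspace. Normalize them and assign them the indices $n-t<k\le n$. Their gains are at most $s_{j_n}\le s_{j_k}$, and their load is at most
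$$
4\le\frac{8t}{w_n}\le8\sum_{n-t<k\le n}\frac1{w_k}.
$$
Repeating and summing proves the upper bound.

*Step 2: Construct an obstruction.* Define $t_1=1$, $d_k^2=t_k/(4w_k)$ and $t_{k+1}=t_k-d_k^2$. Take $K=\mathcal B_d$. The sequence $d$ is positive and decreasing, so (5) gives $s_k^2\le t_k$.

If $j_k\le j<k$, then $j>k/2$ and therefore $w_j\ge w_k/2$. Consequently,
$$
\frac{t_k}{t_{j_k}}=\prod_{j=j_k}^{k-1}\Big(1-\frac1{4w_j}\Big)\ge1-\frac{w_k-1}{2w_k}\ge\frac12 .
$$
Every $\delta$-ordered basis thus has $c_k^2\le2t_k$.

*Step 3: Sum over the basis.* The weights $1/t_k$ increase. By (4), summation by parts and Ky Fan's inequality,
$$
\kappa(U)^2\ge\sum_k\frac{\|Du_k\|^2}{2t_k}\ge\sum_k\frac{d_k^2}{2t_k}=\frac{H_m(\delta)}8 .\qquad∎
$$

> **Key point.** For $\delta\le1/m$ we have $H_m(\delta)=m$, so the requirement $c_k\le s_k$ can cost a factor of order $\sqrt m$. For $\delta=1/2$ we have $H_m(\delta)\le2H_m$, so one basis achieves both $c_k\le s_{\lfloor k/2\rfloor+1}$ and $\kappa\le4\sqrt{H_m}$.

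### C. Main Results Part 2: Balanced Coordinates with Attained Gains

The preceding theorems allow an infinite-dimensional domain, so they apply to Hankel maps. Consider
$$
\dot x=F(x,u),\qquad y=C\varphi(x),\qquad\varphi(x)\in\mathbb R^q,
$$
in the class $\mathcal J$ of [1]. We use the following properties of that class.

- $F(0,0)=0$, and $\varphi$ is continuously differentiable with $\varphi(0)=0$.
- $D\varphi(x)F(x,0)=A\varphi(x)$ on a compact set $\mathcal X\ni0$ that is invariant under the unforced flow, and $A$ is Hurwitz.
- $F$ is locally Lipschitz in $x$, and Lipschitz in $u$ uniformly on $\mathcal X$.

A *calibrated lift* is a pair $(B,v)$ satisfying
$$
D\varphi(x)F(x,u)=A\varphi(x)+Bv(x,u),\qquad\|v(x,u)\|=\|u\|
$$
for all $x\in\mathcal X$ and all $u$. Such lifts exist [1, Thm. 1]. Let $P_B$ be the controllability Gramian of $(A,B)$ and $Q$ the observability Gramian of $(C,A)$. The Hankel singular values $\nu_k(B)$ of the lift are the singular values of $Q^{1/2}P_B^{1/2}$.

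An *admissible past input* is a nonzero $u\in L^2(-\tau,0)$, for some finite $\tau$, whose solution from $x(-\tau)=0$ exists uniquely and stays in $\mathcal X$. Write $\varphi_u=\varphi(x(0))$.

**Definition 2 (Energy bounds and attained gains).** A matrix $P\succ0$ is an *energy bound* if $\varphi_u^\top P^{-1}\varphi_u\le\|u\|_{L^2}^2$ for all admissible $u$. An invertible $T$ *balances* $P$ if
$$
TPT^\top=T^{-\top}QT^{-1}=\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_q),\qquad\sigma_1\ge\dots\ge\sigma_q .
$$
The *attained gain* of mode $k$ is
$$
\alpha_k=\sup_u\frac{\sqrt{\sigma_k}\,|(T\varphi_u)_k|}{\|u\|_{L^2}} .
$$

The unforced future output has energy $\sum_k\sigma_k(T\varphi_u)_k^2$. Hence $\alpha_k$ is the true past-to-future gain through mode $k$, and $\alpha_k\le\sigma_k$. Equality holds for a minimal LTI system with its controllability Gramian.

**Theorem 4 (Balancing with logarithmic loss).** *Assume that $(C,A)$ is observable and that the vectors $\varphi_u$ span $\mathbb R^q$.*

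*(i) There are an energy bound $P$ and a balancing transform $T$ such that, for every $k$ and every calibrated lift $(B,v)$,*
$$
\frac{\sigma_k}{4\sqrt{H_q}}\le\alpha_k\le\nu_{\lfloor k/2\rfloor+1}(B).
$$

*(ii) For every $q$, there is a system satisfying these assumptions for which every energy bound and balancing transform have a mode with $\sigma_k\ge\sqrt{H_q/\pi}\,\alpha_k$. This includes the Gramian $P_B$ of every calibrated lift.*

*Proof.* *Step 1: Compare the Hankel map with all lifts.* Put $\Gamma(u)=Q^{1/2}\varphi_u$. For any lift, the signal $w=B^\dagger Bv=B^\dagger(D\varphi\,F-A\varphi)$ is measurable and satisfies $\|w(t)\|\le\|u(t)\|$. Since $\varphi_u=\int_{-\tau}^0e^{-At}Bw(t)\,dt$, Cauchy–Schwarz gives
$$
(a^\top\varphi_u)^2\le(a^\top P_Ba)\,\|u\|_{L^2}^2\qquad\text{for all }a\in\mathbb R^q.
$$
By the spanning assumption, $P_B\succ0$, so $P_B$ is an energy bound. Moreover, the gain body of $\Gamma$ lies in the image of the unit ball under $Q^{1/2}P_B^{1/2}$. Thus $\Gamma$ has finite gain and $s_k(\Gamma)\le\nu_k(B)$.

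*Step 2: Construct the energy bound.* Apply Theorem 3 to $\Gamma$ with $\delta=1/2$, and sort the gains. They are positive, and $\kappa=\kappa(U)\le4\sqrt{H_q}$. Set
$$
\Sigma=\kappa\operatorname{diag}(c_k),\qquad P=Q^{-1/2}U\Sigma^2U^\top Q^{-1/2},\qquad T=\Sigma^{-1/2}U^\top Q^{1/2}.
$$
Then $\varphi_u^\top P^{-1}\varphi_u=\|\Sigma^{-1}U^\top\Gamma(u)\|^2\le\|u\|_{L^2}^2$, and direct multiplication shows that $T$ balances $P$. Since $\Sigma^{1/2}T\varphi_u=U^\top\Gamma(u)$, we have $\alpha_k=c_k\le s_{\lfloor k/2\rfloor+1}(\Gamma)$. This proves (i).

*Step 3: Recover a basis from any balancing.* Given any energy bound $P$ and balancing transform $T$, the matrix $U^\top=\Sigma^{1/2}TQ^{-1/2}$ is orthogonal. The directional gains of $\Gamma$ in this basis are the $\alpha_k$. The energy inequality reads $\|\Sigma^{-1}U^\top\Gamma(u)\|\le\|u\|_{L^2}$. Therefore
$$
\max_k\sigma_k/\alpha_k\ge\kappa(U)\ge\kappa_*(\Gamma).
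$$

*Step 4: Realize the obstruction.* Let $K\subset\mathbb R^q$ be the box with $d_j=1/j$, and let $g$ be its realization (3). Take
$$
\dot x=-x+g(u),\qquad y=\varphi(x)=x,
$$
with $\mathcal X$ the unit ball. Then $Q=I/2$. Since $g(u(t))\in\|u(t)\|K$ and $\int_{-\tau}^0e^t\|u(t)\|\,dt\le\|u\|_{L^2}/\sqrt2$, we get $\Gamma(u)\in\frac12\|u\|_{L^2}K$.

Conversely, for a unit vector $\xi$ and small $\eta>0$, the input $u(t)=\eta e^t\xi$ is admissible and gives
$$
\Gamma(u)/\|u\|_{L^2}=\tfrac12\sqrt{1-e^{-2\tau}}\;g(\xi).
$$
Letting $\tau\to\infty$ shows that the gain body of $\Gamma$ is $K/2$. In particular, the spanning assumption holds. Theorem 1 and Step 3 now prove (ii). ∎

**Remark 2.** The matrix $P$ in part (i) bounds the reachable set of the nonlinear system. It need not solve a Lyapunov equation, and we claim no $H_\infty$ truncation bound for it.

## IV. Example

Consider one actuator acting through independently modulated channels,
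$$
g(x,u)=u\,(d_1\sin x_1,\dots,d_m\sin x_m)^\top,\qquad x\in[-\pi/2,\pi/2]^m,
$$
with all $d_j>0$. The gain body is $\mathcal B_d$, so the coordinate basis always has $\kappa=\sqrt m$. The best basis behaves differently in the following three cases.

*a) Equal channels, $d_j=1$.* Here $s_k^2=m-k+1$. Hence $k_2>3m/4$ and $\Lambda\le2$, so $\kappa_*$ is bounded independently of $m$.

*b) Slow decay, $d_j=j^{-1/2}$.* Here $s_1^2=H_m$. Doubling or incrementing $k$ lowers $s_k^2$ by at most $1$, so
$$
s_{k_l}^2/4-1\le s_{k_{l+1}}^2\le s_{k_l}^2/4 .
$$
Also, $s_k^2\ge\ln2$ for $k\le m/2$, and at most one $k_l$ lies in $(m/2,m]$. Thus $\Lambda=\Theta(\log\log m)$, and Theorem 2 gives $\kappa_*=\Theta(\sqrt{\log\log m})$.

*c) Harmonic decay, $d_j=1/j$.* Theorem 1 gives $\kappa_*=\Theta(\sqrt{\log m})$.

The last case extends to the compact box $\prod_{j\ge1}[-1/j,1/j]\subset\ell^2$. For a unit vector $u$, inequality (6) with $t=\|Du\|^2$ gives $h(u)^2\le\pi\|Du\|$. By (4), every orthonormal basis satisfies
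$$
\kappa(U)^2\ge\frac1\pi\sum_k\|Du_k\|\ge\frac1\pi\sum_k\langle u_k,Du_k\rangle=\frac1\pi\sum_j\frac1j=\infty .
$$

**Takeaway.** Formula (3) realizes this box by a compact Lipschitz map between Hilbert spaces. Compact linear operators always have a basis with $\kappa=1$, but a compact Lipschitz map need not have any basis with finite aggregation.

## V. Conclusion

Choosing the output basis reduces the worst-case aggregation constant of the GSVD from $\sqrt m$ to order $\sqrt{\log m}$, and this order is optimal. The remaining worst-case loss is governed by the number of scales in the Kolmogorov widths. Under the assumptions of Theorem 4, the same logarithmic law describes how closely constant balanced values can match the true modal gains of a nonlinear system.

Two matters remain open. Theorem 1 places $\sup_f\kappa_*^2/\ln m$ asymptotically between $1$ and $4/\ln2$, without identifying a limit. The constructions also optimize over the gain body, and we have not bounded their computational cost.

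## References

[1] B. C. Brown and M. King, "Gramians for a new class of nonlinear control systems using Koopman and a novel generalized SVD," arXiv:2507.04188.

[2] B. C. Brown, M. King, S. Warnick, E. Yeung, and D. Grimsman, "An SVD-like decomposition of bounded-input bounded-output functions," arXiv:2404.00112.

[3] B. C. Brown, M. Muñoz, R. Bridges, D. Grimsman, and S. Warnick, "A nonlinear singular value theory for neural networks," arXiv:2605.06938.

[4] A. Dvoretzky and C. A. Rogers, "Absolute and unconditional convergence in normed linear spaces," *Proc. Nat. Acad. Sci. USA*, vol. 36, pp. 192–197, 1950.

[5] G. Paouris and P. Valettas, "Dichotomies, structure, and concentration in normed spaces," arXiv:1708.05149.

[6] A. Nikolov, K. Talwar, and L. Zhang, "The geometry of differential privacy: The sparse and approximate cases," arXiv:1212.0297.

[7] A. Nikolov and K. Talwar, "Approximating hereditary discrepancy via small width ellipsoids," arXiv:1311.6204.

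[8] P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, and P. Wojtaszczyk, "Convergence rates for greedy algorithms in reduced basis methods," *SIAM J. Math. Anal.*, vol. 43, 2011.

[9] J. M. A. Scherpen, "Balancing for nonlinear systems," *Systems Control Lett.*, vol. 21, 1993.

[10] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*, 1948.

[11] K. Fan, "On a theorem of Weyl concerning eigenvalues of linear transformations I," *Proc. Nat. Acad. Sci. USA*, vol. 35, 1949.

[12] G. H. Hardy, "A note on two inequalities," *J. London Math. Soc.*, vol. 11, 1936.

[13] G. G. Lorentz, "Metric entropy and approximation," *Bull. Amer. Math. Soc.*, vol. 72, 1966.

## Appendix: Proof of Theorem 2

All direct sums below are orthogonal.

### A. The Upper Bound

Assume that $K$ spans $\mathbb R^m$. Call a stage $l\le\Lambda$ *long* if $k_{l+1}>4k_l$, and *short* otherwise.

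*Step 1: Build nested subspaces.* We construct $\{0\}=W_1\subseteq\dots\subseteq W_{\Lambda+1}$ with
$$
V_{k_l}\subseteq W_l,\qquad\dim W_l\le2k_l-2 .
$$
At a short stage, put $G_l=\{0\}$.

At a long stage, minimality of $k_{l+1}$ gives $s_{k_{l+1}-1}>s_{k_l}/2$. By (2), every subspace of dimension at most $k_{l+1}-2$ has a unit normal with gain exceeding $s_{k_l}/2$. We can therefore choose, one at a time,
$$
b_l=k_{l+1}-1-\dim W_l>k_{l+1}/2
$$
orthonormal vectors $g_i\perp W_l$ with $h(g_i)>s_{k_l}/2$. Let $G_l$ be their span.

In both cases $\dim(W_l\oplus G_l)\le k_{l+1}-1$. Define $W_{l+1}$ and $F_l$ by
$$
W_{l+1}=W_l+G_l+V_{k_{l+1}}=W_l\oplus G_l\oplus F_l .
$$
Then $\dim F_l<k_{l+1}$, and both required properties hold at $l+1$. Since $s_{k_{\Lambda+1}}=0$, we have $W_{\Lambda+1}=\mathbb R^m$.

*Step 2: Set up a backward induction.* We claim that for $l=\Lambda+1,\dots,1$,
$$
W_l^\perp=\operatorname{span}(\mathcal F_l)\oplus Z_l,\qquad\dim Z_l<k_l,
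$$
for some orthogonal family $\mathcal F_l$ of load at most $16(\Lambda+1-l)$. This is trivial for $l=\Lambda+1$. For $l=1$ it forces $Z_1=\{0\}$ and proves part (i).

Assume the claim for $l+1$ and put $R=F_l\oplus Z_{l+1}$. Then
$$
W_l^\perp=\operatorname{span}(\mathcal F_{l+1})\oplus G_l\oplus R,\qquad\dim R<2k_{l+1}.
$$
We apply Lemma 1 repeatedly to what remains of $R$, stopping early if nothing remains, and add the selected vectors to $\mathcal F_{l+1}$.

*Step 3: Short stages.* Three applications add load at most $12$. They leave a subspace of dimension less than $k_{l+1}/4\le k_l$, which we take as $Z_l$.

*Step 4: Long stages.* Two applications add load at most $8$. They leave a subspace $R'$ of dimension less than $k_{l+1}/2<b_l$. We absorb it by a version of the pairing argument mentioned in Section I-B.

Pair the vectors $r_i$ of an orthonormal basis of $R'$ with distinct vectors $g_i$. For each pair, some point of $K$ has a projection of length greater than $s_{k_l}/2$ onto $\operatorname{span}(g_i,r_i)$. Replace the pair by an orthonormal basis of this plane at angles $\pm\pi/4$ to that projection. Keep the unpaired $g_i$.

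We obtain an orthonormal basis of $G_l\oplus R'$ whose gains all exceed $s_{k_l}/(2\sqrt2)$. It lies in $W_l^\perp$, so by Bessel's inequality its load is at most
$$
\frac8{s_{k_l}^2}\max_{y\in K}\operatorname{dist}(y,W_l)^2\le8 .
$$
Adding this basis and taking $Z_l=\{0\}$ completes the induction. ∎

### B. Every Width Sequence Has an Extremal Map

*Step 1: Choose the body.* Take the full approximation set, in the terminology of [13],
$$
K=\Big\{y:\ \sum_{j\ge k}y_j^2\le s_k^2\text{ for all }k\Big\}.
$$
Coordinate subspaces show that its $k$-th width is at most $s_k$. It contains the ball of radius $s_k$ in the first $k$ coordinates, so the width equals $s_k$. Realize $K$ by (3).

*Step 2: Inscribe a box.* For $r\ge0$, put
$$
\rho_r=2^{-r}s_1,\qquad I_r=\{k:\rho_r/2<s_k\le\rho_r\},\qquad n_r=|I_r|,\qquad M_r=n_0+\dots+n_r .
$$
Sums below omit empty $I_r$. For $j\in I_r$, set $d_j^2=\beta_r\triangleq3\rho_r^2/(16n_r)$. Set $d_j=0$ if $s_j=0$. For $k\in I_r$,
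$$
\sum_{j\ge k}d_j^2\le\frac3{16}\sum_{r'\ge r}\rho_{r'}^2\le\frac{\rho_r^2}4<s_k^2 ,
$$
so $\mathcal B_d\subseteq K$.

Every $y\in K$ satisfies $\|y_{I_r}\|\le\rho_r$ and vanishes outside $\bigcup_r I_r$. For a unit vector $u$, Cauchy–Schwarz therefore gives
$$
h(u)^2\le\Big(\sum_r\frac{\rho_r^2}{\beta_r+t}\Big)\Big(\sum_r(\beta_r+t)\|u_{I_r}\|^2\Big)\le\frac{16}3N(t)(\|Du\|^2+t).
$$
Thus (6) holds with $b=16/3$. Moreover,
$$
N(\beta_r)\le M_r+\sum_{r'>r}\frac{n_{r'}\beta_{r'}}{\beta_r}\le M_r+\frac{n_r}3\le\frac43M_r .
$$
Lemma 2 with $\theta=1$ yields $\kappa_*^2\ge\frac9{128}\sum_rn_r/M_r$.

*Step 3: Count the scales.* For $l\le\Lambda$, define $r_l$ by $k_l\in I_{r_l}$. Then $0=r_1<r_2<\cdots$. If $l+2\le\Lambda$, we have $M_{r_{l+2}}\ge k_{l+2}\ge2k_{l+1}>2M_{r_l}$, and hence
$$
\sum_{r_l<r\le r_{l+2}}\frac{n_r}{M_r}\ge1-\frac{M_{r_l}}{M_{r_{l+2}}}\ge\frac12 .
$$
The term $r=0$ equals $1$. Summing over odd $l$ gives
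$$
\sum_r\frac{n_r}{M_r}\ge1+\frac12\Big\lfloor\frac{\Lambda-1}2\Big\rfloor\ge\frac\Lambda4 .
$$
Therefore $\kappa_*^2\ge9\Lambda/512\ge\Lambda/64$. ∎

### C. Every Box Is Extremal up to a Constant

Order the coordinates so that $d$ is nonincreasing. Using (5), define
$$
E_k=\sum_j\min(d_j^2,d_k^2)=(k-1)d_k^2+s_k^2,\qquad\omega_k=d_k^2/E_k,
$$
with $\omega_k=0$ when $d_k=0$ or $k>m$. For $d_k>0$,
$$
1/\omega_k=\sum_j\min(d_j^2/d_k^2,1)\ge N(d_k^2).
$$
These formulas show that $E_k$ and $\omega_k$ are nonincreasing. Lemma 2 with $\theta=1$ gives $\kappa_*^2\ge\frac12\sum_k\omega_k$.

Put $k_0=1$, fix $1\le l\le\Lambda$, and write $p=k_l$. Then
$$
\sum_{k_{l-1}\le k<p}\omega_k\ge\frac{(p-1)d_p^2}{2E_p},\qquad
\sum_{p\le k<k_{l+1}}\omega_k\ge\frac{s_p^2-s_{k_{l+1}}^2}{E_p}\ge\frac{3s_p^2}{4E_p}.
$$
The sum of $\omega_k$ over $k_{l-1}\le k<k_{l+1}$ is thus at least $1/2$. Each index lies in at most two of these $\Lambda$ intervals. Hence $\sum_k\omega_k\ge\Lambda/4$ and $\kappa_*^2\ge\Lambda/8$. ∎
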